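# Noisy CP Tensor Recovery on the Segre Manifold with an Optimal Basin of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of low CP rank is usually estimated from noisy linear measurements by refining an initial guess of its rank-one components. Xu and Han proved that Riemannian gradient descent (RGD) and Riemannian Gauss-Newton (RGN) on the Segre manifold succeed for incoherent factors when the initial relative error is of order $1/(d\kappa r)$. Here $d$ is the order, $r$ the rank and $\kappa$ the ratio of the extreme weights. We confine the iterates to a convex region around the initial guess and prove convergence from relative error of order $\mu_0/K$, where $\mu_0$ is the least singular value of the Terracini matrix and $K\le\sqrt r$ bounds three factor matrices. No incoherence is required. The radius does not involve the weights, and it is a constant whenever three factor matrices are well conditioned. We show that no algorithm can guarantee a radius of larger order. In tensor regression, the sample size drops from order $\kappa^2r^2$ to order $r$ times the input tangent dimension, which is optimal for scalar responses.

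## 1 Introduction

The CP model describes multiway data by a small number of separable effects. It writes a tensor $\mathcal T\in\mathbb R^{p_1\times\cdots\times p_d}$, $d\ge3$, as
$$
\mathcal T=\sum_{i=1}^r\mathcal T_i,\qquad \mathcal T_i=\lambda_i\,u_{1,i}\otimes\cdots\otimes u_{d,i},\tag{1}
$$
with unit vectors $u_{l,i}$ and weights $\lambda_1\ge\cdots\ge\lambda_r>0$. We wish to recover the components from
$$
\mathcal Y=\mathcal A(\mathcal T)+\mathcal E,
$$
where $\mathcal A$ is linear and $\mathcal E$ is noise.

Xu and Han [1] analyze RGD and RGN for this problem. Put $\kappa=\lambda_1/\lambda_r$, $\eta=\max_l\max_{i\ne j}|\langle u_{l,i},u_{l,j}\rangle|$ and $\mathrm{df}=1+\sum_l(p_l-1)$. Let $\bar\varepsilon$ be the largest relative error of an initial component. At noise level $\sigma$ and sample size $n$ (with $n=1$ in decomposition), their guarantees require
$$
\max\Big\{\bar\varepsilon,\ \eta^{d-2},\ \frac{\sigma}{\lambda_r}\sqrt{\frac{\mathrm{df}}n}\Big\}\lesssim\frac1{d\kappa r}.\tag{2}
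$$
Thus a single strong component tightens every hypothesis.

In this work, we determine how accurate the initialization has to be. We study *anchored* versions of RGD and RGN, which update all components together and keep them in a fixed convex region. Our contributions are the following.

1. We prove **convergence from the relative radius $c\mu_0/K$** for arbitrary weights, with a version for every operator $\mathcal A$ (Theorems 4.2 and 4.3). If three factor matrices have bounded condition numbers, this radius is independent of $d$, $r$, $\kappa$ and the dimensions.
2. We prove that **this radius is optimal**. At relative distance $C\mu_0/K$, the same tensor can have a second decomposition (Theorem 4.5).
3. We obtain **sharper statistical guarantees**. The sample size is free of $\kappa$ and at most linear in $r$. Under a signal strength condition, the error agrees to first order with that of an oracle that knows the true tangent spaces (Theorem 4.4).

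The table compares the results up to constants. In it, $\mathrm{df}_{\rm in}$ is the analogue of $\mathrm{df}$ for the input modes of a regression, and $s=\sigma\sqrt{\mathrm{df}/n}$. Under (2), $\mu_0\asymp1$.

| | Xu and Han [1] | This paper |
|---|---|---|
| Factors | $\eta^{d-2}\lesssim1/(d\kappa r)$ | $\mu_0>0$ |
| Initial relative error | $1/(d\kappa r)$ | $\mu_0/K$ |
| Regression sample size | $\kappa^2r^2(\mathrm{df}_{\rm in}+\log r)+\mathrm{df}$ | $r\,\mathrm{df}_{\rm in}$ |
| Required $\lambda_r/s$, total error | $d\kappa r$ | no condition |
| Required $\lambda_r/s$, componentwise error | $d\kappa r$ | $K\sqrt r/\mu_0^2$ |
| Error of component $i$ | $s\lambda_i/\lambda_r$ | $s/\mu_0$ |
| Final phase of noiseless RGN | linear in general | quadratic |

### 1.1 Related Work

Quantitative local results for CP decomposition generally deteriorate with the weight ratio. Hu, Iwen, Needell and Wang [2] prove linear convergence of alternating least squares (ALS) when the coherence and the initial factor angles are $O((\kappa r^2)^{-1/(d-2)})$. Tang et al. [3] give statistical error bounds for ALS. The concurrent orthogonalization method of Han and Zhang [4] converges superlinearly for undercomplete tensors, and its one-step bound involves $\lambda_1/\lambda_i$ and $\sqrt r$.

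Anandkumar, Ge and Janzamin [5] treat fully observed incoherent tensors, including overcomplete ones. Their refinement stage keeps the estimated factors near a warm start and bounds the spectral norms of the factor matrices. We borrow this idea. We impose both restrictions through one convex set, in coordinates where projection onto it cannot increase the weighted error.

Local convergence without incoherence is known under nondegeneracy conditions, for ALS [6] and for joint RGN on a product of Segre manifolds [7]. Breiding and Vannieuwenhoven [7, 8] identify $1/\mu_0$ as the relevant condition number. The radii in [6, 7] involve unspecified constants that depend on the tensor. Luo and Zhang [9] develop the statistical theory of RGD and RGN for the Tucker format. Our one-step inequalities follow standard arguments for projected gradient and Gauss-Newton methods. The new ingredients are curvature and noise bounds free of the weights and the order, and the matching counterexample.

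### 1.2 Organization

Section 2 sets up the model and Section 3 the algorithms. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector, tensor or tuple, and $\|\cdot\|_{\rm op}$ is the operator norm. The factor matrices are $U_l=[u_{l,1},\dots,u_{l,r}]$, and $\operatorname{cond}(U_l)=\sigma_1(U_l)/\sigma_r(U_l)$. Linear maps and $\langle\cdot,\cdot\rangle$ extend linearly and bilinearly to complex arguments. The constants $c,C>0$ are universal and may change between occurrences.

## 2 Model and Problem Formulation

Let $\operatorname{Seg}$ be the Segre manifold of nonzero rank-one tensors, which has dimension $\mathrm{df}$. We minimize $\frac12\|\mathcal A(\sum_i\widehat{\mathcal T}_i)-\mathcal Y\|^2$ over $\operatorname{Seg}^r$. We are given initial estimates $\bar{\mathcal T}_i=\bar\lambda_i\bigotimes_l\bar u_{l,i}$ with $\bar\lambda_i>0$ and unit factors, and we set
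$$
\bar\varepsilon=\max_i\|\bar{\mathcal T}_i-\mathcal T_i\|/\lambda_i .
$$
These estimates may depend on the data in any way. We consider two statistical models.

**Tensor Decomposition.** Here $\mathcal A=\mathrm{Id}$, and $\mathcal E$ is centered Gaussian with covariance at most $\sigma^2I$.

**Tensor-on-Tensor Regression.** The first $d_{\rm in}$ modes are input modes and the others are output modes. Let $\operatorname{mat}(\mathcal T)$ be the unfolding whose rows are indexed by the input modes. Then
$$
\mathcal A(\mathcal T)=n^{-1/2}X\operatorname{mat}(\mathcal T),
$$
where the $n$ rows of $X$ are independent standard Gaussian covariates. The scaled noise $\mathcal E$ is centered Gaussian, independent of $X$, with covariance at most $(\sigma^2/n)I$. This is the model of [1] with the design variance normalized to one. We put $\mathrm{df}_{\rm in}=1+\sum_{l\le d_{\rm in}}(p_l-1)$. Scalar responses correspond to $d_{\rm in}=d$.

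## 3 Method

### 3.1 Background: Conditioning on the Segre Manifold

The tangent space $\mathbb T_i$ at $\mathcal T_i$ is spanned by the tensors obtained by replacing one factor of $\mathcal T_i$ with an arbitrary vector.

**Definition 3.1.** Let $\mu$ and $L$ be the minimum and maximum of $\|\mathcal A(\xi_1+\cdots+\xi_r)\|$ over $\xi_i\in\mathbb T_i$ with $\sum_i\|\xi_i\|^2=1$. For $\mathcal A=\mathrm{Id}$ we write $\mu_0$ and $L_0$. These are the extreme singular values of the Terracini matrix.

**Assumption 3.2.** We have $\mu>0$, and $\|U_l\|_{\rm op}\le K$ for all $l$ in a set $\mathcal M$ of three modes.

None of these quantities depends on the weights. Necessarily $K\ge1$, and $K=\sqrt r$ is always allowed. The bound $\|\mathcal P_{\mathbb T_i}\mathcal P_{\mathbb T_j}\|_{\rm op}\le(d+1)\eta^{d-2}$ on the tangent projectors, proved in [1], shows that $\mu_0^2$ and $L_0^2$ are within $(r-1)(d+1)\eta^{d-2}$ of one. The next lemma gives a criterion that does not require small coherence.

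**Lemma 3.3.** Suppose that $\mathcal A$ acts only on modes outside $\mathcal M$, and that $a\|\xi\|\le\|\mathcal A\xi\|\le b\|\xi\|$ on each $\mathbb T_i$. Then
$$
\mu\ge a\prod_{l\in\mathcal M}\operatorname{cond}(U_l)^{-1},\qquad L\le\sqrt2\,bK .
$$
In particular, these bounds hold for $\mu_0$ and $L_0$ with $a=b=1$.

### 3.2 Anchored Riemannian Gradient Descent

An example explains why $\kappa$ appears in (2). In noiseless decomposition with $r=2$, take the estimates $(1+\varepsilon)\mathcal T_1$ and $\mathcal T_2$. The Riemannian gradient of the second component has norm at least $\varepsilon\kappa\lambda_2\prod_l|\langle u_{l,1},u_{l,2}\rangle|$. For large $\kappa$, one step can destroy a correct weak component. We therefore hold each component near its initial value while the stronger ones converge.

For $x_i=(x_{0,i},\dots,x_{d,i})$ with $x_{0,i}\in\mathbb R$ and $x_{l,i}\perp\bar u_{l,i}$, define a chart of $\operatorname{Seg}$ by
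$$
\phi_i(x_i)=(\bar\lambda_i+x_{0,i})\bigotimes_{l=1}^dv_{l,i},\qquad v_{l,i}=\bar u_{l,i}+x_{l,i}/\bar\lambda_i .
$$
For $x=(x_1,\dots,x_r)$, put
$$
\Phi(x)=\sum_i\phi_i(x_i),\qquad V_l(x)=[v_{l,1},\dots,v_{l,r}],\qquad |x|=\max_i\|x_i\|/\bar\lambda_i .
$$
The norm $\|x\|$ measures total absolute displacement, and $|x|$ measures the largest relative displacement. Given $\rho>0$, the *anchor region* is the compact convex set
$$
\Omega=\{x:\ |x|\le\rho,\ \ \|V_l(x)\|_{\rm op}\le2K\text{ for }l\in\mathcal M\}.
$$
Let $\Pi_\Omega$ be the Euclidean projection onto $\Omega$. Write $F(x)=\mathcal A\Phi(x)-\mathcal Y$ and $G_x=\mathcal A\,D\Phi(x)$. Let $\Gamma_x$ be block diagonal with blocks $D\phi_i(x_i)^*D\phi_i(x_i)$.

**Algorithm 1 (Anchored RGD).** Start at $x^{(0)}=\Pi_\Omega(0)$ and iterate
$$
x^+=\Pi_\Omega\big(x-\alpha\,\Gamma_x^{-1}G_x^*F(x)\big).
$$
The estimates are $\mathcal T_i^{(t)}=\phi_i(x_i^{(t)})$.

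The map $D\phi_i(x_i)$ sends the $i$-th block of $\Gamma_x^{-1}G_x^*F(x)$ to the projection of $\mathcal A^*F(x)$ onto the current tangent space. The search direction is therefore the Riemannian gradient used in [1].

### 3.3 Anchored Riemannian Gauss-Newton

**Algorithm 2 (Anchored RGN).** Start at $x^{(0)}=\Pi_\Omega(0)$ and iterate
$$
x^+=\arg\min_{y\in\Omega}\|F(x)+G_x(y-x)\|^2 .
$$
The estimates are again $\mathcal T_i^{(t)}=\phi_i(x_i^{(t)})$.

**Remark 3.4.** The projection and the RGN step are convex programs in $r\cdot\mathrm{df}$ variables, and the projection does not use the data. If $4\bar\varepsilon\le\rho\le c$ and $K\ge3\rho\sqrt r$, the spectral constraints are redundant by Lemma C.1(b). In that case $\Pi_\Omega$ only rescales each block.

## 4 Theoretical Analysis

### 4.1 Convergence Analysis of the Anchored Methods

We track the total and the relative error,
$$
\Delta^{(t)}=\Big(\sum_i\|\mathcal T_i^{(t)}-\mathcal T_i\|^2\Big)^{1/2},\qquad\varepsilon^{(t)}=\max_i\|\mathcal T_i^{(t)}-\mathcal T_i\|/\lambda_i .
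$$
Let $\beta\ge L$ be any number such that
$$
\|\mathcal A\,D^2\Phi(x)[g,h]\|\le\beta\,|g|\,\|h\|\qquad\text{for all }x\in\Omega\text{ and all }g,h.\tag{3}
$$
Pairing the relative norm with the absolute norm removes the weights from this bound.

**Lemma 4.1 (Curvature).** If $\rho\le1$, then $\|D^2\Phi(x)[g,h]\|\le CK|g|\|h\|$ on $\Omega$. Hence $\beta=CK\|\mathcal A\|_{\rm op}$ is always admissible.

To measure the noise, define for $S\subseteq[d]$ the complex neighborhoods
$$
\mathcal C_{i,S}(R)=\Big\{\bigotimes_{l\in S}(u_{l,i}+z_l):\ z_l\in\mathbb C^{p_l},\ u_{l,i}^\top z_l=0,\ \sum_l\|z_l\|^2\le R^2\Big\}.
$$
Let $\mathcal P$ be the orthogonal projector onto $\mathcal A(\mathbb T_1+\cdots+\mathbb T_r)$, and set
$$
\nu_i=\sup_{V\in\mathcal C_{i,[d]}(1)}|\langle\mathcal A^*\mathcal E,V\rangle|,\qquad\nu=\Big(\sum_i\nu_i^2\Big)^{1/2},\qquad\omega=\|\mathcal P\mathcal E\|+\nu/\beta .
$$
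The next three theorems are deterministic. They use Assumption 3.2 and, for a sufficiently small universal $c$, the condition
$$
4\bar\varepsilon\le\rho\le c\,\mu/\beta .\tag{4}
$$
We write $q=(1-\alpha\mu^2/2)^{1/2}$ for RGD and $q=1/2$ for RGN.

**Theorem 4.2 (Convergence of anchored RGD).** Assume (4) and $0<\alpha\le L^{-2}$. Then, for all $t\ge0$, we have $\varepsilon^{(t)}\le2\rho$ and
$$
\Delta^{(t)}\le\underbrace{2q^t\Delta^{(0)}}_{\text{optimization error}}+\underbrace{C\omega/\mu}_{\text{noise term}} .\tag{5}
$$

**Theorem 4.3 (Convergence of anchored RGN).** Assume (4). Then, for all $t\ge0$, we have $\varepsilon^{(t)}\le2\rho$ and
$$
\Delta^{(t+1)}\le\min\Big\{\frac12\Delta^{(t)},\ \frac{C\beta}{\mu\lambda_r}\big(\Delta^{(t)}\big)^2\Big\}+\frac{C\omega}\mu .
$$
In particular, (5) holds. Moreover, $\|\mathcal A(\sum_i\mathcal T_i^{(t+1)}-\mathcal T)\|\le\mu\Delta^{(t)}+3\omega$.

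For componentwise bounds, we compare with least squares on the true tangent spaces. Let $(\xi_i^\circ)$ minimize $\|\mathcal A(\sum_i\xi_i)-\mathcal E\|$ over $\xi_i\in\mathbb T_i$, and put $m=\max_i\|\xi_i^\circ\|$.

**Theorem 4.4 (Oracle expansion).** In the setting of Theorem 4.2 or 4.3, suppose also that $4\omega\le\rho\mu\lambda_r$. Then $\tau:=\beta\omega/(\mu^2\lambda_r)\le c$, and for all $t\ge0$,
$$
\Big(\sum_i\|\mathcal T_i^{(t)}-\mathcal T_i-\xi_i^\circ\|^2\Big)^{1/2}\le2q^t\big(\Delta^{(0)}+\omega/\mu\big)+C\tau m .
$$

For $\mathcal A=\mathrm{Id}$, Lemma 4.1 turns (4) into the radius $c\mu_0/K$. This order cannot be improved.

**Theorem 4.5 (Optimality of the radius).** Let $d\ge3$, $K\ge4$ and $0<\underline\mu\le c$. There is an order-$d$ tensor of CP rank $r\le K^2$ with two decompositions $\sum_{i=1}^r\mathcal T_i^+=\sum_{i=1}^r\mathcal T_i^-$ that are not reorderings of each other. Both satisfy $\mu_0\ge\underline\mu$ and $\max_l\|U_l\|_{\rm op}\le K$, and
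$$
\max_i\|\mathcal T_i^+-\mathcal T_i^-\|/\|\mathcal T_i^-\|\le C\underline\mu/K .
$$

The initialization $(\mathcal T_i^+)$ has relative error at most $C\underline\mu/K$ for both decompositions. No procedure can therefore guarantee recovery at that radius, even from the complete noiseless tensor.

### 4.2 Implications for Decomposition and Regression

**Corollary 4.6 (CP tensor decomposition).** Under Assumption 3.2, the following holds with probability at least $1-3e^{-\mathrm{df}}$, simultaneously for all initializations with $4\bar\varepsilon\le\rho\le c\mu_0/K$. Both RGN and RGD with $\alpha\le L_0^{-2}$ satisfy
$$
\Delta^{(t)}\le2q^t\Delta^{(0)}+C\sigma\sqrt{r\,\mathrm{df}}/\mu_0\qquad(t\ge0).\tag{6}
$$
If also $\sigma\sqrt{r\,\mathrm{df}}\le c\rho\mu_0\lambda_r$, then
$$
\limsup_{t\to\infty}\max_i\|\mathcal T_i^{(t)}-\mathcal T_i\|\le C\sigma\sqrt{\mathrm{df}}/\mu_0 .\tag{7}
$$
Without this extra condition, RGN satisfies
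$$
\limsup_{t\to\infty}\Big\|\sum_i\mathcal T_i^{(t)}-\mathcal T\Big\|\le C\sigma\sqrt{r\,\mathrm{df}} .\tag{8}
$$

**Corollary 4.7 (CP tensor-on-tensor regression).** Let $\|U_l\|_{\rm op}\le K$ for $l\in\mathcal M$, and assume one of the following.

- **(a)** $n\ge Cr\,\mathrm{df}_{\rm in}$ and $\mu_*:=\mu_0>0$.
- **(b)** $\mathcal M$ consists of output modes, $n\ge C(\mathrm{df}_{\rm in}+\log r)$ and $\mu_*:=\prod_{l\in\mathcal M}\operatorname{cond}(U_l)^{-1}>0$.

Then the following holds with probability at least $1-3e^{-cn}-3e^{-\mathrm{df}}$. We have $\mu\ge\mu_*/2$ and $L\le3K$. For all initializations with $4\bar\varepsilon\le\rho\le c\mu_*/K$, both RGN and RGD with $\alpha\le L^{-2}$ satisfy the assertions (6) and (7), with $(\sigma,\mu_0)$ replaced throughout by $(\sigma/\sqrt n,\mu_*)$. In case (a), the same is true of (8) for RGN.

**Remark 4.8.** Up to constants, the hypotheses of [1] imply ours with $K=\sqrt r$ and $\rho=c/\sqrt r$, including the condition for (7). If three factor matrices have condition number at most $K_0$, Lemma 3.3 gives the radius $cK_0^{-4}$. If the spectral constraints are dropped, applying the corollaries with $\max\{K,3\rho\sqrt r\}$ in place of $K$ gives the radius $c\min\{\mu_0/K,\ \mu_0^{1/2}r^{-1/4}\}$ in decomposition and in case (a).

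**Remark 4.9.** A continuous map from an open subset of $\mathbb R^k$ to $\mathbb R^n$ is not injective when $n<k$. For scalar responses, uniform local recovery therefore needs $n\ge r\,\mathrm{df}$, so (a) is optimal. Varying only the input factors of one component shows that $n\ge\mathrm{df}_{\rm in}$ is always needed, so (b) is optimal up to the additive $\log r$. Under white Gaussian noise, the covariance of $(\xi_i^\circ)$ given $\mathcal A$ is the inverse Fisher information.

## 5 Discussion and Future Extensions

The worst-case radius for local CP recovery has order $\mu_0/K$, and two anchored Riemannian methods attain it. These results concern the anchored methods, and not the unconstrained sequential updates of [1]. We assume a warm start, valid choices of $\rho$ and $K$, and exact solutions of the convex subproblems. A joint RGN step costs more than the componentwise step of [1]. Since we contract the total error, reaching a given relative error can take $O(\log(\kappa r)/(1-q))$ additional iterations.

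Two questions remain open. One is whether the factor $\sqrt r$ can be removed from the signal strength condition for (7). The other is the exact sample complexity when there are one or two output modes.

# Appendices

## A Proof of Main Theorems

Assume (4). Since $\mu\le L\le\beta$, we have $\rho\le c$, so Lemma C.1 applies. Let $x^*\in\Omega$ be the coordinates of the true components, and put $G=G_{x^*}$. The constants $C$ below do not depend on $c$, which is chosen last.

By Lemma C.1(a), each $\phi_i$ changes distances by a factor in $[0.99,1.01]$, and
$$
0.99\mu\|h\|\le\|Gh\|\le1.01L\|h\| .\tag{9}
$$
Every $x\in\Omega$ has $|x-x^*|\le3\rho/2$, which gives $\varepsilon^{(t)}\le2\rho$ for both methods. For $x,y\in\Omega$, integrating (3) along the segment gives
$$
\|(G_x-G_y)h\|\le\beta|x-y|\|h\|,\qquad\|F(y)-F(x)-G_x(y-x)\|\le\tfrac\beta2|x-y|\|x-y\| .\tag{10}
$$
We also have $\|\Gamma_x^{-1}-I\|_{\rm op}\le C\rho$ and $L\rho\le\beta\rho\le c\mu$. Hence, with $H_x=G_x\Gamma_x^{-1}$,
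$$
\max\big\{\|(G_x-G)h\|,\ \|(H_x-G)h\|,\ \|G(\Gamma_x^{-1}-I)h\|\big\}\le0.01\|Gh\| .\tag{11}
$$
In particular $G_x$ is injective, so the RGN step is unique.

**Lemma A.1 (One step).** Let $x,y\in\Omega$, and suppose that $|\langle F(y),G_xh\rangle|\le w\|Gh\|$ for all $h$. Then the updates from $x$ satisfy
$$
\text{RGD:}\quad\|x^+-y\|^2\le(1-0.7\alpha\mu^2)\|x-y\|^2+46\alpha w^2,
$$
$$
\text{RGN:}\quad\|G(x^+-y)\|\le\beta|x-y|\|x-y\|+2w .
$$

*Proof.* Let $\delta=x-y$ and $e=\|G\delta\|$. Averaging (11) along the segment gives $\|F(x)-F(y)-G\delta\|\le0.01e$. The hypothesis and (11) give $|\langle F(y),H_xh\rangle|\le1.01w\|Gh\|$. By (9) and (11), it follows that
$$
\langle F(x),H_x\delta\rangle\ge0.97e^2-1.01we,\qquad\|H_x^*F(x)\|\le1.04L(e+w).
$$
The projection is nonexpansive and fixes $y$, and $\alpha L^2\le1$. Therefore RGD satisfies
$$
\begin{aligned}
\|x^+-y\|^2&\le\|\delta\|^2-\alpha\{1.94e^2-2.02we-1.09(e+w)^2\}\\
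&\le\|\delta\|^2-0.75\alpha e^2+46\alpha w^2,
\end{aligned}
$$
where we used $4.2we\le0.1e^2+44.1w^2$. Now apply (9).

For RGN, put $h=x^+-y$. By (10), the linearized residual at $x^+$ is $F(y)+R+G_xh$ with $\|R\|\le\frac\beta2|\delta|\|\delta\|$. Optimality over the convex set $\Omega$ gives $\langle F(y)+R+G_xh,G_xh\rangle\le0$. Thus
$$
\|G_xh\|^2\le\|R\|\|G_xh\|+w\|Gh\|,
$$
and the claim follows from $\|G_xh\|\ge0.99\|Gh\|$. ∎

**Proof of Theorems 4.2 and 4.3.** We have $F(x^*)=-\mathcal E$, and $\mathcal P$ projects onto the range of $G$. By Lemma C.1(d), (4) and (9),
$$
|\langle\mathcal E,G_xh\rangle|\le\|\mathcal P\mathcal E\|\|Gh\|+C\nu\rho\|h\|\le\omega\|Gh\| .
$$
So Lemma A.1 applies with $y=x^*$ and $w=\omega$. Write $\delta_t=x^{(t)}-x^*$. For RGD, summing the recursion gives $\|\delta_t\|^2\le q^{2t}\|\delta_0\|^2+66\omega^2/\mu^2$, which proves (5).

For RGN,
$$
0.99\mu\|\delta_{t+1}\|\le\|G\delta_{t+1}\|\le\beta|\delta_t|\|\delta_t\|+2\omega .\tag{12}
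$$
Since $|\delta_t|\le\min\{2\rho,\ 2\|\delta_t\|/\lambda_r\}$, this gives both terms of the minimum. The last assertion follows from (12) and $\|F(x^{(t+1)})-F(x^*)\|\le1.01\|G\delta_{t+1}\|$. ∎

**Proof of Theorem 4.4.** First, $\tau\le\beta\rho/(4\mu)\le c$. Define $\delta^\circ$ by $G\delta^\circ=\mathcal P\mathcal E$, and let $y=x^*+\delta^\circ$. Then $D\phi_i(x_i^*)\delta_i^\circ=\xi_i^\circ$, so
$$
\max_i\|\delta_i^\circ\|\le2m,\qquad\|\delta^\circ\|\le\frac{\omega}{0.99\mu}\le\frac\rho2\min_i\bar\lambda_i .
$$
Lemma C.1(b) now gives $|y|\le\rho$ and $\|V_l(y)\|_{\rm op}\le3K/2+\rho/2$. Hence $y\in\Omega$.

By (10), $F(y)=-(\mathcal E-\mathcal P\mathcal E)+R$ with $\|R\|\le C\beta(m/\lambda_r)(\omega/\mu)=C\tau\mu m$. The vector $\mathcal E-\mathcal P\mathcal E$ is orthogonal to the range of $G$. Lemma C.1(d) and (10) therefore give
$$
|\langle\mathcal E-\mathcal P\mathcal E,G_xh\rangle|=|\langle\mathcal E-\mathcal P\mathcal E,(G_x-G)h\rangle|\le C\beta\omega|x-x^*|\|h\| .
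$$
Moreover, $|x-x^*|\le C(\|x-y\|+m)/\lambda_r$. So Lemma A.1 applies with $w=C\tau\mu(\|x-y\|+m)$. Since $\tau\le c$, it gives
$$
\text{RGD:}\ \ \|x^+-y\|^2\le q^2\|x-y\|^2+C\alpha\mu^2\tau^2m^2,\qquad\text{RGN:}\ \ \|x^+-y\|\le\tfrac12\|x-y\|+C\tau m .
$$
In both cases $\|x^{(t)}-y\|\le q^t(\|\delta_0\|+\|\delta^\circ\|)+C\tau m$. Finally, (16) gives
$$
\Big(\sum_i\|\phi_i(y_i)-\mathcal T_i-\xi_i^\circ\|^2\Big)^{1/2}\le C|\delta^\circ|\|\delta^\circ\|\le C\tau m,
$$
because $\beta\ge\mu$. The triangle inequality completes the proof. ∎

**Proof of Theorem 4.5.** We first take $d=3$. Let $N\ge2$, $0<\theta\le1$ and $\epsilon=\theta/\sqrt N$. Give each of the first two modes the orthonormal basis $e,a_j,b_j,s_j$ ($j\in[N]$), and put $\bar a=N^{-1/2}\sum_ja_j$. Give the third mode the orthonormal basis $h_0,\dots,h_N,g_1,\dots,g_{4N+2}$. We abbreviate $x\otimes y$ to $xy$.

*Step 1 (Construction).* Let $(R_k,o_k)$, $k\in[4N+2]$, list the pairs
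$$
\big((e\pm s_j)(b_j\pm s_j),\ \epsilon h_j\big),\quad\big((b_j\pm s_j)(e\mp s_j),\ \epsilon h_j\big),\quad(e\bar a,\ 2\theta h_0),\quad(\bar ae,\ 2\theta h_0).
$$
For $\iota\in\{1,-1\}$ and large $\Lambda$, consider the $r=6N+2$ rank-one tensors
$$
(a_j+\iota\epsilon e\pm b_j)^{\otimes2}\otimes(h_0\pm h_j),\qquad R_k\otimes(\Lambda g_k-\iota o_k).
$$
Call the first group weak and the second strong. The part of the sum of the weak terms that depends on $\iota$ is
$$
2\iota\theta(e\bar a+\bar ae)\otimes h_0+2\iota\epsilon\sum_j(eb_j+b_je)\otimes h_j=\iota\sum_kR_k\otimes o_k .
$$
Hence the total sum is the same for both values of $\iota$. Corresponding weak terms are at relative distance $4\epsilon/(2+\epsilon^2)\le2\epsilon$, and the strong terms are closer when $\Lambda$ is large. Each weak term is identified by its third factor, so the decompositions are not reorderings of each other.

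The CP rank is exactly $r$. Indeed, in any decomposition $\sum_ix_iy_i\otimes z_i$, the span of the matrices $x_iy_i$ contains all slices. Compress this span to $\operatorname{span}\{a_j,b_j\}_j$ in both modes. The kernel contains the $4N+2$ independent matrices $R_k$. The image is spanned by matrices of rank at most one and contains the compressed $h_0$-slice, of rank $2N$. So the span has dimension at least $6N+2$.

*Step 2 (Reduction).* We claim that $\mu_0\ge c\theta$ for large $\Lambda$. Since $\mu_0$ is continuous in the directions of the terms, we may replace the strong terms by $R_k\otimes g_k$. Apply $Q=I-\iota\theta e\bar a^\top$ in the first two modes. Since $\|Q^{\pm1}\|_{\rm op}\le2$, this changes $\mu_0$ by a factor of at most 16. The weak terms become $u_{j\pm}u_{j\pm}\otimes w_{j\pm}$, where $u_{j\pm}=a_j\pm b_j$ and $w_{j\pm}=h_0\pm h_j$. In the last two $R_k$, the vector $\bar a$ becomes $\pi=\bar a+\vartheta e$, where $|\vartheta|=\theta$.

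A tangent vector at $uv\otimes w$ is an orthogonal sum $xv\otimes w+uy\otimes w+uv\otimes z$ with $x\perp u$ and $y\perp v$. Taking half-sums and half-differences of the $\pm$ pairs replaces the $r$ matrices $uv$ by
$$
\begin{gathered}
M_{j1}=a_ja_j+b_jb_j,\quad M_{j2}=a_jb_j+b_ja_j,\quad M_{j3}=eb_j+s_js_j,\quad M_{j4}=es_j+s_jb_j,\\
M_{j5}=b_je-s_js_j,\quad M_{j6}=s_je-b_js_j,\quad M_7=e\pi,\quad M_8=\pi e .
\end{gathered}
$$
A sum of tangent vectors thus has the form
$$
Z=\sum_{i=1}^r(x_iv_i+u_iy_i)\otimes w_i+\sum_\gamma M_\gamma\otimes z_\gamma .
$$
All factors have norm between $1$ and $\sqrt2$. It therefore suffices to show $\|(x,y,z)\|\le C\|Z\|/\theta$.

The slices along the $g_k$ and the part along $\operatorname{span}\{h_j\}$ involve disjoint sets of coordinates, so we treat them separately. Within each part, call a family of quantities *controlled* if its Euclidean norm is at most $C$ times the norm of that part. We write $W(u',v')$ for the contraction of $W$ with $u'$ and $v'$ in the first two modes.

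*Step 3 (The slice along $g_k$).* This slice is $xv+uy+W$, where $uv=R_k$ and $W=\sum_\gamma t_\gamma M_\gamma$. Its contraction with $u'\perp u$ and $v'\perp v$ equals $W(u',v')$. It suffices to write $W$ as a multiple of $uv$ plus a combination of the $M_\gamma$ with controlled coefficients. Such a combination has controlled norm, and orthogonality then controls $x$, $y$ and the multiple.

Let $uv=(e+\varsigma s_j)(b_j+\varsigma s_j)$ with $\varsigma=\pm1$. Put $e'=e-\varsigma s_j$ and $b'=b_j-\varsigma s_j$. The following are controlled:
$$
\begin{gathered}
W(a_i,a_i)=t_{i1},\quad W(b_i,a_i)=t_{i2},\quad W(b_i,e)=t_{i5}\qquad(i\in[N]),\\
W(s_i,s_i)=t_{i3}-t_{i5},\quad W(s_i,b_i)=t_{i4},\quad W(b_i,s_i)=-t_{i6}\qquad(i\ne j),\\
W(e',\bar a)=t_7,\quad W(\bar a,e)=t_8,\quad W(b_j,b')=t_{j1}+\varsigma t_{j6},\quad W(e',b')=2(t_{j3}-\varsigma t_{j4})-t_{j5}.
\end{gathered}
$$
This suffices, since $uv=M_{j3}+\varsigma M_{j4}$.

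Next let $uv=e\pi=M_7$, and put $\pi'=e-\vartheta\bar a$. For $i\in[N]$, the following are controlled:
$$
\begin{gathered}
W(b_i,b_i)=t_{i1},\quad W(a_i,b_i)=t_{i2},\quad W(s_i,b_i)=t_{i4},\quad W(b_i,s_i)=-t_{i6},\quad W(s_i,s_i)=t_{i3}-t_{i5},\\
W(b_i,\pi')=t_{i5}-\vartheta t_{i2}/\sqrt N,\qquad W(\bar a,\pi')=t_8-\vartheta N^{-1}\textstyle\sum_it_{i1}.
\end{gathered}
$$
This controls every coefficient except $t_7$, as required.

The remaining $R_k$ are the images of these under transposition followed by a sign change of every $s_j$ in the second mode. This isometry permutes the $M_\gamma$ up to sign, so the same conclusion holds for them.

*Step 4 (The part along the $h_j$).* Now let $Z$ and $z_\gamma$ denote the projections onto this part. Only weak terms contribute vectors $x_i,y_i$. For distinct weak indices $i,i'$,
$$
Z(u_i,u_{i'})=2\langle x_{i'},u_i\rangle w_{i'}+2\langle y_i,u_{i'}\rangle w_i .
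$$
The lines through $w_i$ and $w_{i'}$ meet at an angle of at least $60^\circ$. Hence all $a$- and $b$-coordinates of the $x_i,y_i$ are controlled. The identities
$$
Z(u_{j\pm},u_{j\pm})=2(z_{j1}\pm z_{j2}),\qquad Z(e,s_j)=z_{j4},\qquad Z(s_j,e)=z_{j6}
$$
control $z_{j1},z_{j2},z_{j4},z_{j6}$. The $s$-coordinates are then controlled by
$$
Z(s_k,u_{j\pm})=2\langle x_{j\pm},s_k\rangle w_{j\pm}\pm\mathbf 1_{k=j}z_{j4},\qquad Z(u_{j\pm},s_k)=2\langle y_{j\pm},s_k\rangle w_{j\pm}\mp\mathbf 1_{k=j}z_{j6}.
$$

For the $e$-coordinates, put $f_j=\langle x_{j+}+x_{j-},e\rangle$, $f_j'=\langle x_{j+}-x_{j-},e\rangle$ and $\zeta=\langle z_7,h_0\rangle$. Then
$$
Z(e,a_j)=f_jh_0+f_j'h_j+z_7/\sqrt N,\qquad Z(e,b_j)=f_j'h_0+f_jh_j+z_{j3}.
$$
For $k\ge1$ we have $\sum_{j\ne k}\langle Z(e,a_j),h_k\rangle^2=(1-1/N)\langle z_7,h_k\rangle^2$. So $z_7-\zeta h_0$ is controlled. It follows that the families
$$
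(f_j'),\qquad(f_j+\zeta/\sqrt N),\qquad(z_{j3}-\zeta h_j/\sqrt N)
$$
are controlled. The contractions $Z(a_j,e)$ and $Z(b_j,e)$ give the same statements for the $y_{j\pm}$, $z_8$ and $z_{j5}$, with $\zeta'=\langle z_8,h_0\rangle$ in place of $\zeta$.

Finally, the family $Z(s_j,s_j)=z_{j3}-z_{j5}$ controls $\zeta-\zeta'$, and $Z(e,e)=\vartheta(z_7+z_8)$ controls $\theta(\zeta+\zeta')$. Thus $|\zeta|+|\zeta'|\le C\|Z\|/\theta$, which proves the claim $\mu_0\ge c\theta$.

*Step 5 (Conclusion).* Take $\theta=\underline\mu/c$ and $N=\lfloor(K^2-2)/6\rfloor$. Then $\|U_l\|_{\rm op}\le\sqrt r\le K$ and $2\epsilon\le C\underline\mu/K$. For $d>3$, append the same unit vectors to every term. Each new tangent coordinate contributes a linear combination of the normalized old terms, in a subspace orthogonal to all other contributions. Since each old term lies in its own tangent space, $\mu_0$ does not decrease. ∎

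## B Proof of Corollaries

We use four standard Gaussian facts [10, 11].

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Sudakov–Fernique.** If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum.
- **Singular values.** The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- **Chevet.** For a subset $S$ of the unit ball, $\mathbb E\sup_{v\in S}\|Xv\|\le C(\sqrt n+\mathbb E\sup_{v\in S}\langle g,v\rangle)$, where $g$ is standard Gaussian.

**Lemma B.1.** Let $f$ map a ball of radius at most 2 about the origin of $\mathbb C^{k-1}$ into a complex Euclidean space. Suppose that $f$ is $\ell$-Lipschitz and $\|f\|\le\ell$. Let $g$ be real centered Gaussian with covariance at most $I$, and put $Y=\sup_z|\langle g,f(z)\rangle|$. Then
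$$
\mathbb P\{Y>\ell(C\sqrt k+t)\}\le e^{-t^2/2},\qquad\mathbb EY^2\le C\ell^2k .
$$

*Proof.* Compare the real and imaginary parts of $\pm\langle g,f(z)-f(0)\rangle$ with the process $\ell\langle g',z\rangle$ on $\mathbb R^{2k-2}$, where $g'$ is standard Gaussian. Sudakov–Fernique gives $\mathbb EY\le C\ell\sqrt k$. Concentration gives both claims. ∎

**Proof of Corollary 4.6.** Take $\beta=CK$ by Lemma 4.1. Since the tangent spaces are linearly independent, $r\le\prod_lp_l\le e^{\mathrm{df}}$.

By (15), the map $z\mapsto\bigotimes_l(u_{l,i}+z_l)$ satisfies the hypothesis of Lemma B.1 with $\ell=C$. The vector $\mathcal P\mathcal E$ is Gaussian in dimension $r\,\mathrm{df}$. Each $\xi_i^\circ$ is Gaussian in dimension $\mathrm{df}$, with covariance at most $(\sigma/\mu)^2I$. Concentration at $t=2\sqrt{\mathrm{df}}$ and a union bound give, with probability at least $1-3e^{-\mathrm{df}}$,
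$$
\max_i\nu_i\le C\sigma\sqrt{\mathrm{df}},\qquad\|\mathcal P\mathcal E\|\le C\sigma\sqrt{r\,\mathrm{df}},\qquad m\le C\sigma\sqrt{\mathrm{df}}/\mu .\tag{13}
$$
This event does not involve the initialization. On it $\omega\le C\sigma\sqrt{r\,\mathrm{df}}$, and Theorems 4.2–4.4 give (6)–(8). ∎

For regression, let $\mathcal K_i$ be the closed, complex absolutely convex hull of $\mathcal C_{i,[d_{\rm in}]}(2)$.

**Lemma B.2 (Design bounds).** Let $J\subseteq[r]$ and $n\ge C|J|\,\mathrm{df}_{\rm in}$. With probability at least $1-3e^{-cn}$, the following hold.

(i) $\frac12\|Z\|\le\|\mathcal AZ\|\le\frac32\|Z\|$ for all $Z\in\sum_{i\in J}\mathbb T_i$.

(ii) Let $W=\sum_{i\in J}\sum_{k=1}^4v_{ik}\otimes o_{ik}$, where $v_{ik}\in\mathcal K_i$ and the $o_{ik}$ are arbitrary complex tensors of a common shape. With $\mathcal A$ acting on the input modes,
$$
\|\mathcal AW\|\le C\|W\|+C\Big(\sum_{i,k}\|o_{ik}\|^2\Big)^{1/2}.
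$$

*Proof.* For $Z\in\mathbb T_i$, the columns of $\operatorname{mat}(Z)$ lie in the tangent space at $\bigotimes_{l\le d_{\rm in}}u_{l,i}$. So all columns in (i) lie in one fixed subspace of dimension at most $|J|\,\mathrm{df}_{\rm in}$. The singular value bound on this subspace proves (i).

For (ii), define
$$
\mathcal K=\Big\{\sum_{i\in J}t_iv_i:\ t\in\mathbb R^J,\ \|t\|\le1,\ v_i\in\mathcal K_i\Big\},\qquad S=\{\operatorname{Re}v:\ v\in\mathcal K,\ \|v\|\le1\}.
$$
By Cauchy–Schwarz, (15) and Lemma B.1,
$$
\mathbb E\sup_{v\in S}\langle g,v\rangle\le\Big(\sum_{i\in J}\mathbb E\sup_{v\in\mathcal K_i}|\langle g,v\rangle|^2\Big)^{1/2}\le C\sqrt{|J|\,\mathrm{df}_{\rm in}} .
$$
Chevet's inequality and concentration give $\sup_{v\in S}\|Xv\|\le C\sqrt n$ with probability at least $1-e^{-n/2}$. The set $\mathcal K$ is stable under multiplication by complex scalars of modulus at most one. Rescaling and taking real and imaginary parts therefore yields
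$$
n^{-1/2}\|Xv\|\le C(\|v\|+t)\qquad\text{for all }t\ge0,\ v\in t\mathcal K .\tag{14}
$$
Column $j$ of $\operatorname{mat}(W)$ lies in $t_j\mathcal K$, where $t_j^2=\sum_i(\sum_k|o_{ik}(j)|)^2\le4\sum_{i,k}|o_{ik}(j)|^2$. Squaring (14) and summing over the columns proves (ii). ∎

**Proof of Corollary 4.7.** Apply Lemma B.2 with $J=[r]$ in case (a), and to every singleton in case (b). The total failure probability is at most $3e^{-cn}$, and the event does not involve the initialization. Part (i) and Lemma 3.3 give $\mu\ge\mu_*/2$ and $L\le3K$.

*Step 1 (Curvature).* Write the normalized chart of Appendix C as $\psi_i=\psi_i^{\rm in}\otimes\psi_i^{\rm out}$, placing the scalar $1+z_0$ in the second factor. By Lemma C.1(c), $\psi_i^{\rm in}$ maps the complex ball of radius $1/4$ into $2\mathcal K_i$. By the Cauchy estimate, its derivatives of order at most two in unit directions lie in $C\mathcal K_i$ when $\|z\|\le1/8$. The product rule and (15) then give
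$$
D^2\phi_i(x_i)[g_i,h_i]=\sum_{k=1}^4v_{ik}\otimes o_{ik},\qquad v_{ik}\in\mathcal K_i,\quad\|o_{ik}\|\le C|g|\|h_i\| .
$$
In case (a), Lemmas B.2(ii) and 4.1 show that $\beta=CK$ is admissible.

In case (b), $\mathcal A$ acts only on the factor $\chi_i$ in the proof of Lemma 4.1. The same expansion and Lemma B.2(ii) with $J=\{i\}$ bound $\mathcal A\chi_i$ and its first two derivatives by $C$. That proof, with $\mathcal A\chi_i$ in place of $\chi_i$, again gives $\beta=CK$.

*Step 2 (Noise).* For $\|z\|\le1$, consider $\bigotimes_l(u_{l,i}+z_l)$ and its first derivative in a unit direction. Both have norm at most $C$. By the Cauchy estimate, both have the form in Lemma B.2(ii), with a single index $i$ and $\|o_{ik}\|\le C$. Hence $z\mapsto\mathcal A\bigotimes_l(u_{l,i}+z_l)$ satisfies the hypothesis of Lemma B.1 with $\ell=C$. Conditionally on $X$, (13) therefore holds with $\sigma/\sqrt n$ in place of $\sigma$, with probability at least $1-3e^{-\mathrm{df}}$. Theorems 4.2–4.4 now give (6) and (7).

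*Step 3 (Error of the full tensor).* In case (a), Lemmas 4.1 and B.2(i) give
$$
\|\Phi(x^{(t)})-\mathcal T\|\le\|D\Phi(x^*)\delta_t\|+CK\rho\|\delta_t\|\le C\|G\delta_t\| .
$$
Together with (12) and (5), this proves (8). ∎

## C Proof of Lemmas

We use the following form of the **Cauchy estimate**. Suppose that a polynomial map $f$ sends the complex ball of radius $R$ about $z$ into a closed absolutely convex set $\mathcal K$. Then, for unit vectors $g,h$,
$$
Df(z)[h]\in R^{-1}\mathcal K,\qquad D^2f(z)[g,h]\in4R^{-2}\mathcal K .
$$
This follows from Cauchy's integral formula on one circle of radius $R$, or on two circles of radius $R/2$.

For real unit vectors $u_l$ and complex $z_l$ with $u_l^\top z_l=0$, we have
$$
\Big\|\bigotimes_{l\in S}(u_l+z_l)\Big\|^2=\prod_{l\in S}(1+\|z_l\|^2)\le e^{\|z\|^2}.
$$
Let $f(z)$ be this tensor product, with or without an extra factor $1+z_0$. The Cauchy estimate gives
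$$
\|f(z)\|+\|Df(z)\|_{\rm op}+\|D^2f(z)\|_{\rm op}\le C\qquad(\|z\|\le2),\tag{15}
$$
with $C$ independent of the number of modes.

Define the normalized chart $\psi_i(z)=(1+z_0)\bigotimes_l(\bar u_{l,i}+z_l)$, where $\bar u_{l,i}^\top z_l=0$. Then $\phi_i(x_i)=\bar\lambda_i\psi_i(x_i/\bar\lambda_i)$. For $\|x_i\|\le\bar\lambda_i$,
$$
D^2\phi_i(x_i)[g_i,h_i]=D^2\psi_i(x_i/\bar\lambda_i)[g_i/\bar\lambda_i,h_i],\qquad\|D^2\phi_i(x_i)\|_{\rm op}\le C/\bar\lambda_i .\tag{16}
$$

**Lemma C.1 (The chart).** Suppose that $4\bar\varepsilon\le\rho\le c$.

(a) On the ball $\|x_i\|\le\rho\bar\lambda_i$, the map $\phi_i$ and its derivative change distances by factors in $[1-C\rho,1+C\rho]$. The derivative maps onto the tangent space at $\phi_i(x_i)$.

(b) There is $x^*$ with $\phi_i(x_i^*)=\mathcal T_i$ for all $i$, such that $|x^*|\le\rho/2$ and $\|V_l(x^*)\|_{\rm op}\le3K/2$ for $l\in\mathcal M$.

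(c) Let $S\subseteq[d]$, and let $z$ be complex with $\bar u_{l,i}^\top z_l=0$ and $\|z\|\le1/4$. Then $\bigotimes_{l\in S}(\bar u_{l,i}+z_l)=bV$ for some $|b|\le2$ and $V\in\mathcal C_{i,S}(1)$.

(d) For $x,y\in\Omega$ and all $h$, we have $|\langle\mathcal E,(G_x-G_y)h\rangle|\le C\nu|x-y|\|h\|$.

*Proof.* (a) The map $D\phi_i(0)$ is an isometry, and $\|D\phi_i(x_i)-D\phi_i(0)\|_{\rm op}\le C\rho$ by (16). Integrating along segments gives the claim for $\phi_i$. Surjectivity follows by counting dimensions.

(b) Drop the index $i$, and put $\gamma_l=\langle u_l,\bar u_l\rangle$ and $P=\prod_l\gamma_l$. Since $\langle\mathcal T_i,\bar{\mathcal T}_i\rangle>0$, we may flip an even number of the $u_l$ so that all $\gamma_l>0$. This changes none of the assertions. The distance from $\mathcal T_i$ to the line through $\bar{\mathcal T}_i$ is at most $\bar\varepsilon\lambda$, so $1-P^2\le\bar\varepsilon^2$.

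Write $u_l=\gamma_l(\bar u_l+z_l^*)$ and $\lambda P=\bar\lambda(1+z_0^*)$. Then $z_l^*\perp\bar u_l$ and
$$
\sum_{l\ge1}\|z_l^*\|^2\le\prod_{l\ge1}(1+\|z_l^*\|^2)-1=P^{-2}-1\le\frac{\bar\varepsilon^2}{1-\bar\varepsilon^2},\qquad|z_0^*|=\frac{|\langle\mathcal T_i-\bar{\mathcal T}_i,\bar{\mathcal T}_i\rangle|}{\bar\lambda^2}\le\frac{\bar\varepsilon}{1-\bar\varepsilon}.
$$
Thus $\|z^*\|\le2\bar\varepsilon$, and we take $x_i^*=\bar\lambda z^*$. The matrix $V_l(x^*)$ is $U_l$ with its columns multiplied by numbers of modulus at most $(1-\bar\varepsilon^2)^{-1/2}\le3/2$.

(c) Put $s_l=(1-\gamma_l^2)^{1/2}\le\|z_l^*\|$, so that $\|s\|\le1/4$. Let $b_l=u_l^\top(\bar u_l+z_l)$. Then $|b_l-\gamma_l|\le s_l\|z_l\|$. Hence $|b_l|\ge1/2$ and $\prod_{l\in S}|b_l|\le e^{\|s\|\|z\|}\le2$. We have $\bar u_l+z_l=b_l(u_l+z_l')$ with
$$
z_l'=b_l^{-1}(I-u_lu_l^\top)(\bar u_l+z_l),\qquad\|z'\|\le2(\|s\|+\|z\|)\le1 .
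$$

(d) By (c), $|\langle\mathcal A^*\mathcal E,\psi_i(z)\rangle|\le3\nu_i$ on the complex ball of radius $1/4$. The Cauchy estimate and (16) give, for $x\in\Omega$,
$$
|\langle\mathcal A^*\mathcal E,D^2\Phi(x)[g,h]\rangle|\le C|g|\sum_i\nu_i\|h_i\|\le C\nu|g|\|h\| .
$$
Now integrate along the segment from $y$ to $x$. ∎

In the last two proofs we relabel the modes so that $\mathcal M=\{1,2,3\}$. We use the elementary inequality
$$
\Big\|\sum_iv_i\otimes R_i\Big\|\le\big\|[v_1,\dots,v_r]\big\|_{\rm op}\Big(\sum_i\|R_i\|^2\Big)^{1/2}.\tag{17}
$$

**Proof of Lemma 4.1.** Write $\psi_i=v_{1,i}\otimes v_{2,i}\otimes v_{3,i}\otimes\chi_i$, where $\chi_i=(1+z_0)\bigotimes_{l>3}v_{l,i}$. The product rule expands the second derivative in (16) into 16 terms. In each term, at least one of the first three factors is not differentiated, and its mode $l$ can be chosen independently of $i$. Up to the order of the modes, that term is $v_{l,i}\otimes R_i$, where $\|R_i\|\le C|g|\|h_i\|$ by (15). Summing over $i$ with (17) and $\|V_l(x)\|_{\rm op}\le2K$ proves the bound. The requirement $\beta\ge L$ follows from $L\le\|\mathcal A\|_{\rm op}L_0$ and Lemma 3.3. ∎

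**Proof of Lemma 3.3.** Let $Z_i=\mathcal A\xi_i$ with $\xi_i\in\mathbb T_i$. Each $Z_i$ is a sum of terms that carry the factor $u_{l,i}$ in at least two of the first three modes.

Split $Z_i=Z_i'+Z_i''$ orthogonally, where $Z_i'$ is the projection onto $u_{1,i}$ in mode 1. Then $Z_i''$ carries the factor $u_{2,i}$ in mode 2. Applying (17) to both sums gives $\|\sum_iZ_i\|\le\sqrt2K(\sum_i\|Z_i\|^2)^{1/2}$, which bounds $L$.

For the lower bound, we may assume that $U_1,U_2,U_3$ have full column rank. By the singular value decomposition, there are invertible matrices $Q_l$ such that $Q_lU_l$ has orthonormal columns and $Q_l$ has condition number $\operatorname{cond}(U_l)$. Let $Q=Q_1\otimes Q_2\otimes Q_3\otimes I$. Any two subsets of size two of $\{1,2,3\}$ intersect, so the tensors $QZ_i$ are mutually orthogonal. Therefore
$$
\Big\|\sum_iZ_i\Big\|\ge\frac{(\sum_i\|QZ_i\|^2)^{1/2}}{\|Q\|_{\rm op}}\ge\frac{a\,(\sum_i\|\xi_i\|^2)^{1/2}}{\prod_{l\le3}\operatorname{cond}(U_l)} .\qquad∎
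$$
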